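# A Simpler Proof of Convergence for Learning Meaning Before Syntax

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin and Becerra-Bonache gave an algorithm that learns word meanings from utterances paired with situations, and showed that it converges to a correct meaning function under six assumptions. We give a simpler proof for the same algorithm. The learner can distinguish only finitely many kinds of examples, so it eventually behaves as if it had read the whole infinite sequence. This observation replaces all the limit arguments, and correctness reduces to two identities between sets. We make explicit three conventions that the original statement needs: the words with nonempty meanings must be observed, an example that refutes a meaning for a word must contain that word, and ties must be broken consistently if the hypothesis itself is to stabilize. We show that none of the three can be omitted.

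## 1 Introduction

In 2008, Angluin and Becerra-Bonache [1] asked how much a learner with no grammar can discover by hearing utterances in the situations they describe. Their learner first finds the words for properties, such as *red*. It then uses these to find the words for relations, such as *above*, together with the order of their arguments. Their main result [1, Theorem 3] is that, under six assumptions, this learner identifies the meaning function in the limit, in the sense of Gold [4].

The method is cross-situational: a candidate meaning is discarded when the word is used in a situation that does not offer it. Such methods were studied computationally by Siskind [7] and mathematically by Smith et al. [8]. Angluin and Becerra-Bonache later developed an interactive model that includes production and corrections [2, 3]. The only earlier proof of their convergence theorem known to us is their own.

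That proof follows the learner through a succession of limits: the partition of the words, the background predicates, the unary candidates, and the binary candidates. The last limit depends on the others, because a revised unary hypothesis changes the evidence drawn from every past example. It is treated separately for words with and without a meaning. Is it necessary to follow these limits at all?

We show that it is not. Record what an example would tell the learner under *every* unary hypothesis. There are only finitely many such records, so after some point no new one appears, and time drops out of the problem. We then move the target's meanings onto the words the learner happened to select. It remains to check that each of the learner's two passes offers exactly the right candidates.

The use of a finite summary of each example is familiar from string extension learning, due to Heinz [5], and its lattice version, due to Heinz, Kasprzik and Kötzing [6]. Two facts in the final check come from [1] and are proved again here: forgetting argument order does not affect unary predicates, and a match supplies a compatible ordering. Our contribution is the reduction of the theorem to that check. The proof invokes no outside result.

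We begin with the model (Section 2), and then give the algorithm, the theorem and its proof (Section 3). Small examples account for the three conventions in our statement (Section 4). We close with some remarks on the argument (Section 5).

## 2 A Model of Utterances and Situations

The model, the algorithm and the numbering of the assumptions are taken from [1].

### 2.1 Meanings

Fix disjoint finite sets $W$ of **words**, $P$ of **unary predicates** and $R$ of **binary predicates**. Each $r\in R$ has a reversed copy $r^t$, also called binary, and these copies form $R^t$. The map $primary$ sends $r^t$ to $r$ and fixes $P\cup R$. An **utterance** is a string of words. For any string $z$, let $c(z)$ be its set of symbols.

The target is a **meaning transducer** $M$: a deterministic finite automaton over $W$ in which each transition outputs one predicate or the empty string $\varepsilon$. It accepts the language $L(M)$.

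**Assumption 1.** *The output of a transition depends only on the word $w$ being read.*

Call this output $\gamma(w)$. We extend $\gamma$, and every other map from words to outputs, to utterances by concatenation. For a set $K$ of words, $\gamma(K)$ is the set of their nonempty outputs. For example, a transducer for geometric shapes might send *the red circle to the right of the square* to $\langle re,ci,le^t,sq\rangle$, where $le$ is the relation "left of".

### 2.2 Situations and matches

A **situation** $S$ is a finite set of atoms $p(t)$ and $r(t,t')$, where $p\in P$, $r\in R$, and the arguments are constants called **things**. The predicates appearing in it form $predicates(S)$. It **supports** its own atoms, and also supports $r^t(t',t)$ whenever it contains $r(t,t')$.

Cutting a nonempty string of predicates at its binary symbols writes it uniquely as

$$\alpha_1\,q_1\,\alpha_2\cdots q_{k-1}\,\alpha_k,\qquad \alpha_j\in P^*,\quad q_j\in R\cup R^t. \tag{1}$$

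A **match** of this string in $S$ is a list $t_1,\dots,t_k$ of distinct things of $S$ such that

- (a) $S$ supports $p(t_j)$ for every $j\le k$ and every symbol $p$ of $\alpha_j$;
- (b) $S$ supports $q_j(t_j,t_{j+1})$ for every $j<k$.

This is the path-mapping definition of [1], with $t_j$ the value of the variable $x_j$. The empty string is matched by the empty list.

The learner receives a sequence of **examples** $(S_i,u_i)$, $i=1,2,\dots$, in which $u_i\in L(M)$ and $\gamma(u_i)$ has a unique match in $S_i$. A word is **observed** if it occurs in some $u_i$.

## 3 The Learner and Its Convergence

### 3.1 Assumptions about the target

Two words belong to the same **co-occurrence class**, or simply **class**, if every utterance of $L(M)$ contains both or neither. Thus either all words of a class are observed or none are. A map from words to outputs is **single-valued** if at most one word of each class has a nonempty output.

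**Assumption 2.** *The map $\gamma$ is single-valued. Moreover, if $h$ is single-valued and $h(K)=\gamma(K)$ for every class $K$, then $h(u)=\gamma(u)$ for every $u\in L(M)$.*

In other words, it does not matter which word of a class carries its meaning. The predicates that always accompany a class $K$, with and without argument order, are

$$P_M(K)=\bigcap\{c(\gamma(u)) : u\in L(M),\ K\subseteq c(u)\},$$

$$PP_M(K)=\bigcap\{primary(c(\gamma(u))) : u\in L(M),\ K\subseteq c(u)\}.$$

**Assumption 3.** *Every class $K$ satisfies $P_M(K)=\gamma(K)$.*

### 3.2 The algorithm

A list $t_1,\dots,t_k$ of distinct things of $S$ is **compatible** with a string in $P^*$ if that string can be cut into consecutive, possibly empty, pieces $\alpha_1,\dots,\alpha_k$ satisfying (a). For a map $g:W\to P\cup\{\varepsilon\}$, let $possible_g(S,u)$ consist of those $q\in R\cup R^t$ for which $S$ supports $q(t_j,t_{j+1})$ for two consecutive entries of some list compatible with $g(u)$.

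At stage $n$, the learner computes

$$G_n=\bigcap_{i\le n}predicates(S_i).$$

It groups the words of $u_1,\dots,u_n$ into **blocks**, putting two words together when each of these utterances contains both or neither. It then makes two passes.

**Unary pass.** For each block $K$, compute

$$U_n(K)=P\cap\bigcap\{predicates(S_i): i\le n,\ K\subseteq c(u_i)\}.$$

If $U_n(K)-G_n$ is nonempty, select one of its predicates and assign it to one selected word of $K$. These assignments, with $\varepsilon$ on all other words, define $g_n$.

**Binary pass.** For each block $K$ that received no assignment, compute

$$B_n(K)=\bigcap\{possible_{g_n}(S_i,u_i): i\le n,\ K\subseteq c(u_i)\}.$$

If $B_n(K)-G_n$ is nonempty, select one of its predicates and assign it to one selected word of $K$. Adding these assignments to $g_n$ gives the hypothesis $\gamma_n$.

The selections may be arbitrary. They follow a **fixed rule** if each is determined by the set being selected from, for instance by taking its alphabetically first element.

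### 3.3 Correctness

We state the theorem first, and then the three remaining assumptions, which concern the examples.

**Theorem 1** (Angluin and Becerra-Bonache [1, Theorem 3]). *Suppose Assumptions 1–6 hold. There is an $N$ such that, for every $n\ge N$ and whatever selections are made,*

$$\gamma_n(u)=\gamma(u)$$

*for every $u\in L(M)$ whose words with nonempty output are all observed. If the selections follow a fixed rule, then also $\gamma_n=\gamma_N$ for every $n\ge N$.*

In particular, if all words with nonempty output are observed, the learner is eventually correct on all of $L(M)$.

**Assumption 4.** *Two observed words are in the same class exactly when every $u_i$ contains both or neither.*

Let $G=\bigcap_i predicates(S_i)$ be the set of **background predicates**. For an observed class $K$, let

$$C(K)=\bigcap\{predicates(S_i):K\subseteq c(u_i)\}.$$

**Assumption 5.** *Every observed class $K$ satisfies $C(K)-G=PP_M(K)$.*

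**Assumption 6.** *Let $g:W\to P\cup\{\varepsilon\}$ be single-valued, with $g(K)=P\cap\gamma(K)$ for every observed class $K$. If $K$ is an observed class with no unary meaning, and $q\in(R\cup R^t)-G$ is not in $\gamma(K)$, then $q\notin possible_g(S_i,u_i)$ for some $i$ with $K\subseteq c(u_i)$.*

**Proof of Theorem 1.** Define the **profile** of an example $(S,u)$ to be

$$\bigl(c(u),\ \ predicates(S),\ \ g\mapsto possible_g(S,u)\bigr),$$

where $g$ ranges over all maps $W\to P\cup\{\varepsilon\}$. The alphabets are finite, so there are finitely many profiles. Choose $N$ so that every profile in the sequence occurs among the first $N$ examples. For any selections, the learner's blocks and intersections depend only on which profiles have occurred. Hence *for $n\ge N$ we may delete the restriction $i\le n$ throughout the algorithm*. Under a fixed rule, this gives $\gamma_n=\gamma_N$.

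Fix $n\ge N$ and the selections made at that stage. Then $G_n=G$, and the blocks are the observed classes, by Assumption 4. In each class where the learner selected a word, move the target's predicate, if there is one, to that word. Call the resulting map $h$. By Assumption 2, $h(u)=\gamma(u)$ on $L(M)$. Both $h$ and $\gamma_n$ send an unobserved word with empty output to $\varepsilon$, so it suffices to show that $\gamma_n=h$ on each observed class $K$.

*The unary pass.* We have

$$U_n(K)-G\;=\;P\cap PP_M(K)\;=\;P\cap P_M(K)\;=\;P\cap\gamma(K). \tag{2}$$

The outer equalities follow from Assumptions 5 and 3. The middle one holds because $primary$ fixes unary symbols and keeps binary symbols binary. Thus, on observed words, $g_n$ is $h$ with its binary values erased.

*The binary pass.* For the remaining observed classes, those with no unary meaning, we need

$$B_n(K)-G=\gamma(K). \tag{3}$$

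The inclusion $\subseteq$ is Assumption 6, applied to $g_n$. Conversely, let $q\in\gamma(K)$. If $q$ were in $G$, we would have $q=primary(q)\in PP_M(K)=C(K)-G$, so $q\notin G$.

Now take any $i$ with $K\subseteq c(u_i)$, and write $h(u_i)=\gamma(u_i)$ in the form (1). Then $q$ is one of the $q_j$, and $g_n(u_i)=\alpha_1\cdots\alpha_k$. The match of $\gamma(u_i)$ in $S_i$ is compatible with $g_n(u_i)$ by (a), so $q\in possible_{g_n}(S_i,u_i)$ by (b). This proves (3), and hence $\gamma_n=h$ on all observed words. $\square$

## 4 Testing the Statement on Small Examples

Our statement spells out three points that the printed statement in [1] leaves implicit. The examples below show that any proof must address them. They play no part in the proof above.

### 4.1 Words that are never observed

The assumptions on the data in [1] cover only observed words, while its conclusion is phrased for all of $L(M)$. Let $W=L(M)=\{a,b,d\}$ and $R=\emptyset$, and give the three words distinct unary meanings $p_a,p_b,p_d$. Alternate the examples $(\{p_a(t)\},a)$ and $(\{p_b(t)\},b)$. All six assumptions hold, but $\gamma_n(d)=\varepsilon$ for every $n$.

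In fact, Theorem 1 covers every utterance of $L(M)$ for which the conclusion is true. For $n\ge N$, the map $\gamma_n$ equals $h$ on observed words and $\varepsilon$ elsewhere. If $u\in L(M)$ contains an unobserved word with nonempty output, then $\gamma_n(u)$ is shorter than $h(u)=\gamma(u)$.

### 4.2 Which examples refute a predicate

The printed Assumption 6 omits the condition $K\subseteq c(u_i)$. The proof in [1] relies on it, since no other example enters the intersection $B_n(K)$.

Without this condition, the assumptions do not determine the target. Take $W=L(M)=\{a,b\}$, $P=\emptyset$, $R=\{r,s\}$ and $\gamma(b)=s$. Alternate the examples

$$(\{r(t_1,t_2)\},a)\qquad\text{and}\qquad(\{s(t_1,t_2)\},b).$$

These are valid examples, and Assumptions 1–5 hold, whether $\gamma(a)=r$ or $\gamma(a)=r^t$. Their $possible$ sets are $\{r,r^t\}$ and $\{s,s^t\}$, so each binary predicate is excluded by some example. Both targets therefore satisfy Assumption 6 without the condition. They produce the same data and disagree on $a$, so no learner is correct for both.

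### 4.3 Breaking ties

Suppose a class has a nonempty meaning and two words, as *san* and *jiao* do in the Mandarin sample of [1]. A learner free to select either word can alternate between them forever. By Theorem 1 its translations still become correct, but its map on individual words never stabilizes. The fixed rule is used only to obtain this stronger form of convergence.

## 5 Discussion and Future Work

The first paragraph of the proof uses none of the six assumptions. With a fixed selection rule, the learner therefore converges on every sequence of examples, although possibly to a wrong answer. This includes sequences from the Arabic and Greek languages of [1], where the assumptions fail. The assumptions serve only to identify the limit. Nor does the proof use the regularity of $L(M)$ or the uniqueness of matches.

Profiles belong to the analysis, and the learner never computes them. They give no bound on $N$, since an arbitrary sequence may postpone an informative example for any length of time. For randomly drawn examples, one would want to estimate directly the time needed to eliminate the wrong candidates, which may be much shorter than the time needed to see every profile. We leave that question, raised in [1], open.
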